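# COUNTING THE CLUSTERS THAT REWEIGHTING CAN REVEAL IN MINIMUM SPANNING TREES

Claude

*Autonomous unpublished manuscript*

Under one distance measure, a set of $n$ points has fewer than $2n$ minimum spanning tree (MST) clusters, and each is a substring of the linear representation produced by Prim's algorithm. In binding-site identification, however, the distance is a weighted sum whose weights are unknown. We determine how many clusters can appear as the weights of $k$ fixed base distances vary. For $k\le n/(6\log_2 n)$, the maximum is $2^{\Theta(k)}\,n^{\lfloor k/2\rfloor}(n/(30k))^k$, which is $\Theta(n^{\lfloor 3k/2\rfloor})$ for fixed $k$. For fixed $k\ge2$, the maximum number of linear representations, or of single-linkage dendrograms, is $\Theta(n^{3k-3})$. The previous general bound was $O(n^{4k-4})$. Both lower bounds are attained by DNA fragments of polynomial length with one weight per block of positions.

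## 1 Introduction

Olman, Xu and Xu [1] search for regulatory binding sites by looking for dense clusters among DNA fragments. They show that every cluster occupies consecutive places in the order in which Prim's algorithm visits the data, so one run of that algorithm exposes all the candidates. This guarantee concerns one distance measure. Their distance is a weighted sum over positions, and they repeatedly re-estimate the weights from the clusters already found. A method that is exhaustive over the weights as well would have to account for every cluster of every weighting. We ask how many such clusters there are, and how many linear representations.

The same question arises when a combination of $k$ metrics is learned for linkage clustering. Balcan, Dick and Lang [2] cut the space of weights by $O(n^4)$ hyperplanes, which gives $O(n^{4k-4})$ possible outputs for fixed $k$. The algorithms of [3] have running times governed by the actual number of regions. Work on multi-parametric spanning trees uses the same arrangement [4,5]. For clusters, an arrangement with one hyperplane per pair of points gives $O(n^{2k})$. When $k=2$, the convex-chain technique for parametric spanning trees [6,7] gives $O(n^3)$ for both counts, and we do not claim that case of the upper bounds as new. We know of no earlier tight bounds for general $k$.

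We construct data sets with many clusters and many linear representations, and prove that for every fixed $k$ they are optimal up to a constant factor.

| Fixed $k\ge 2$ | Arrangement bound | This paper |
|---|---|---|
| Clusters | $O(n^{2k})$ | $\Theta(n^{\lfloor 3k/2\rfloor})$ |
| Linear representations, dendrograms | $O(n^{4k-4})$ | $\Theta(n^{3k-3})$ |

The closest geometric results are the Clarkson–Shor bound on low levels of an arrangement [8] and the bound of Aronov et al. on arrangements of polyhedra [9]. Neither applies directly: a disconnected graph can have quadratically many edges, and connectivity depends on exponentially many cuts. We instead attach a low-degree polynomial to each relevant vertex of the arrangement and bound the number of vertices by a dimension count.

Several ingredients are borrowed. Viewing vertices as local optima follows Clarkson [10] and Seidel [11]. The independence argument is of the kind used by Lovász [12] and Frankl [13] for set pairs, which Alon and Kalai [14] applied to the upper bound theorem for polytopes. Placing many copies of a gadget along a convex curve follows Eppstein [15].

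## 2 Weightings *versus* Clusters

Let $D$ be a set of $n\ge2$ points, $E$ its set of pairs (*edges*), and $m=\binom n2$. Write $[s]=\{1,\dots,s\}$. Each edge $e$ has a vector $\delta_e\in\mathbb R^k$ of *base distances*. A *weighting* is a vector $\sigma\in\mathbb R_{>0}^k$, and it gives $e$ the length $\rho_\sigma(e)=\sigma\cdot\delta_e$.

Everything we count depends only on the order of the lengths. Adding one constant to all base distances preserves this order, and a large enough constant makes each base distance a metric. We may therefore use negative entries in constructions.

We use the cluster condition of [1], worded so as to allow ties.

**Definition 1:** A non-empty set $C\subseteq D$ is a *cluster* for $\sigma$ if, for each non-empty proper subset $C_1$ of $C$, all points of $D-C_1$ nearest to $C_1$ lie in $C$. It is an *attainable cluster* if it is a cluster for some weighting. □

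These are the familiar single-linkage clusters [16].

**Lemma 1:** $C$ is a cluster for $\sigma$ if and only if it is a component of the graph $\{e:\rho_\sigma(e)<r\}$ for some real $r$.

**Proof:** A non-empty proper subset of such a component has an edge shorter than $r$ to the rest of the component, and none to the outside. So components are clusters.

Conversely, singletons are components for small $r$, so let $C$ be a cluster with $|C|\ge2$. Let $b$ be the least number such that the edges inside $C$ of length at most $b$ connect $C$. The edges inside $C$ of length less than $b$ split $C$ into at least two components. Each is at distance exactly $b$ from the rest of $C$, hence at distance greater than $b$ from $D-C$. Take $r$ slightly above $b$. □

Both of our main constructions use the following gadget. Suppose $1\le k\le n/(6\log_2n)$, and put
$$h=\lfloor n/2\rfloor,\qquad s=\lfloor n/(6k)\rfloor,\qquad \tau_j=10s^2j,\qquad T=12s^2h .$$
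Then $2^s\ge h$ and $h+3sk\le n$. Designate $h$ points $o_1,\dots,o_h$ as *hubs*, shared by all gadgets. A *gadget* consists of $3s$ further points: $p_1,\dots,p_s$, $q_1,\dots,q_s$, and a set $Z$ of size $s$. Choose distinct subsets $Z_1,\dots,Z_h$ of $Z$, and give integer *labels* to the following edges:
$$t(o_jp_a)=\tau_j-s^2-a,\qquad t(o_jq_b)=\tau_j+s^2+bs,\qquad t(o_jz)=\tau_j\quad(z\in Z_j).$$
The labels at $o_j$ lie within $2s^2$ of $\tau_j$, and all labels lie in $[1,T]$.

**Theorem 1:** If $1\le k\le n/(6\log_2 n)$, some data set with $n$ points and $k$ integer base distances has at least $h^{\lfloor k/2\rfloor}s^k$ attainable clusters.

**Proof:** Take $\lfloor k/2\rfloor$ disjoint gadgets and define the vectors $\delta_e$ as follows.

- An edge of gadget $g$ with label $t$ has entries $t^2$ and $-t$ in coordinates $2g-1$ and $2g$.
- An edge between hubs has all entries equal to $-T$.
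- If $k$ is odd, take $s$ more points $v_1,\dots,v_s$, and give $o_1v_t$ the entry $-t$ in coordinate $k$.

All other entries are zero. We apply Lemma 1 with $r=-1$.

For each gadget $g$, independently choose $(j,a,b)\in[h]\times[s]\times[s]$. Put $t^-=t(o_jp_a)-\frac12$ and $t^+=t(o_jq_b)+\frac12$, and set
$$\sigma_{2g-1}=\frac1{t^-t^+},\qquad \sigma_{2g}=\frac1{t^-}+\frac1{t^+}.$$
An edge of this gadget with label $t$ has length
$$-1+\frac{(t-t^-)(t-t^+)}{t^-t^+},$$
which is less than $-1$ exactly when $t^-<t<t^+$. The edges with this property join $o_j$ to
$$\{p_1,\dots,p_a\}\cup Z_j\cup\{q_1,\dots,q_b\}.$$

If $k$ is odd, also choose $\gamma\in[s]$ and set $\sigma_k=1/(\gamma-\frac12)$. Then $o_1v_t$ is shorter than $-1$ exactly when $t\ge\gamma$.

Some coordinate of $\sigma$ exceeds $1/T$, so all edges between hubs are shorter than $-1$. All remaining edges have length zero. The component of the hubs therefore consists of the hubs and the points selected above, and it determines every choice that we made. There are $h^{\lfloor k/2\rfloor}s^k$ choices. □

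We now show that no data set does substantially better.

**Theorem 2:** If $1\le k\le n$, every data set with $n$ points and $k$ base distances has at most $5\cdot22^k\,n^{\lfloor k/2\rfloor}(n/k)^k$ attainable clusters.

We first put the problem in general position. After a shift, all $\delta_e$ are non-negative, so thresholds $r\le0$ give only singletons. For $r>0$, put $x=\sigma/r$. The graph of Lemma 1 becomes $\{e:\delta_e\cdot x<1\}$. Choose one $x$ for each graph that occurs, and scale it up slightly so that the graph is unchanged and no $\delta_e\cdot x$ equals 1.

Introduce $m+k$ *constraints*:

- for each edge $e$, the function $\varphi_e(x)=\delta_e\cdot x-\beta_e$, with $\beta_e$ close to 1;
- for each $i\in[k]$, a *wall* $\varphi_i(x)=x_i-\beta_i$, with $\beta_i$ close to 0. Its gradient $\delta_i$ is the $i$th unit vector.

A constraint is *tight* where it vanishes. Let $\Omega$ be the orthant in which all walls are non-negative. Let $G(x)=\{e\in E:\varphi_e(x)<0\}$, and let $\pi(x)$ be the partition of $D$ into components of $G(x)$. If the $\beta$'s are close enough to the stated values, each chosen $x$ lies in $\Omega$, has no tight constraint, and keeps its graph.

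Constraints with dependent gradients can be tight at a common point only if the $\beta$'s satisfy a non-trivial linear equation. By avoiding finitely many such equations, we ensure that the constraints tight at any point have independent gradients.

Let $B(x)$ consist of the tight walls and those tight edges whose ends lie in different classes of $\pi(x)$. Then $|B(x)|\le k$. Call $x\in\Omega$ *critical* if $|B(x)|=k$. Let $V$ be the number of critical points. Let $\Pi$ be the number of partitions $\pi(x)$ at points of $\Omega$ with no tight constraint.

**Lemma 2:** There are at most $2n+2\Pi$ attainable clusters, and $\Pi\le2^kV$.

**Proof:** The constraints cut the interior of $\Omega$ into open cells, and any two cells are joined by a chain of cells sharing facets. Crossing a facet changes $G(x)$ by one edge. So the $\Pi$ partitions can be listed in such a way that each one after the first arises from an earlier one by a single merge or split. The first has at most $n$ classes, and each later one has at most two new classes. Adding the $n$ singletons proves the first claim.

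For the second claim, fix one of these partitions, $\pi$. Call $x\in\Omega$ a *witness* if $\pi$ is the component partition of $G(x)\cup A$ for some set of edges $A\subseteq B(x)$. Witnesses exist, and a point witnesses at most $2^k$ partitions. It suffices to show that a witness $x$ maximizing $|B(x)|$ is critical.

Suppose that $|B(x)|<k$. Take a line through $x$ on which all of $B(x)$ stays tight. Let $U$ be the set of points $z$ on this line with $\pi(z)=\pi(x)$ and $B(z)=B(x)$. For any $z$ on the line and any $z'$ on the line sufficiently near $z$,
$$G(z)\subseteq G(z')\subseteq G(z)\cup\{e\notin B(x): e\text{ is tight at }z\},\tag{1}$$
and every constraint tight at $z'$ is tight at $z$. If $z\in U$, each extra edge in (1) lies within a class of $\pi(z)$, so $z'\in U$. Thus $U$ is open in the line.

Some wall is non-constant on the line. It is not in $B(x)$, so it is positive at $x$. Move from $x$ in the direction in which this wall decreases, and let $y$ be the first point outside $U$. We reach $y$ no later than the first time a new wall becomes tight, so $y$ exists and lies in $\Omega$.

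Apply (1) with $z=y$ and $z'$ just before $y$. It shows that $\pi(y)$ refines $\pi(x)$, so $B(x)\subseteq B(y)$. It also shows that $\pi(x)$ is obtained from $\pi(y)$ by adding edges of $B(y)-B(x)$. Hence $y$ is a witness. If $B(y)=B(x)$, then $\pi(y)=\pi(x)$ and $y\in U$, which is false. So $|B(y)|>|B(x)|$, a contradiction. □

The next lemma is the main step. It uses the *triangular criterion*: if $F_i(\zeta_i)\ne0$ for all $i$, and $F_i(\zeta_j)=0$ whenever $j<i$, then the functions $F_i$ are linearly independent. We say that $\zeta\in\mathbb R^D$ *encodes* a partition if two coordinates of $\zeta$ are equal exactly when their points are in the same class.

**Lemma 3:** Let $H$ be a set of $j\le k$ constraints, and let $c\in\mathbb R^k$. Let $X$ be the set of critical points $x$ such that $H\subseteq B(x)$ and
$$c=\sum_{e\in B(x)}\lambda_e\delta_e\qquad\text{with }\lambda_e>0\text{ for all }e\in B(x)-H .$$
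Then $|X|\le\binom{n+k-j}{k-j}$.

**Proof:** For $x\in X$, let $\zeta_x$ encode $\pi(x)$, and define a polynomial in variables $(z_u)_{u\in D}$ by
$$F_x(z)=\prod_{uv\,\in\,(B(x)-H)\cap E}(z_u-z_v).$$
The definition of $B(x)$ gives $F_x(\zeta_x)\ne0$.

Let $y\in X$ satisfy $y\ne x$ and $c\cdot y\le c\cdot x$. The constraints in $H$ are tight at both points. With the coefficients $\lambda_e$ belonging to $x$, we therefore have
$$\sum_{e\in B(x)-H}\lambda_e\varphi_e(y)=c\cdot(y-x)\le0 .$$
The terms are not all zero, since $x$ is the only point where all of $B(x)$ is tight. So $\varphi_e(y)<0$ for some $e\in B(x)-H$. Since $y\in\Omega$, this $e$ is not a wall. It is an edge of $G(y)$, and hence $F_x(\zeta_y)=0$.

Order $X$ by $c\cdot x$. By the triangular criterion, the $F_x$ are independent. They have degree at most $k-j$ in $n$ variables, which gives the bound. □

**Proof of Theorem 2:** Choose $c$ outside the span of every $k-1$ gradients. At a critical point $x$, all coefficients of $c$ in the basis $\{\delta_e:e\in B(x)\}$ are non-zero. For one of $c$ and $-c$, at most $\lfloor k/2\rfloor$ coefficients are negative. Let $H$ be the set of constraints with these negative coefficients.

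Sum the bound of Lemma 3 over both signs and all $H$. Since $m+k\le n^2$ and $n+k\le2n$,
$$V\le2\sum_{j\le\lfloor k/2\rfloor}\binom{m+k}{j}\binom{n+k-j}{k-j}\le2\sum_{j\le\lfloor k/2\rfloor}\frac{n^{2j}(2n)^{k-j}}{j!\,(k-j)!}\le\frac{2\cdot4^k\,n^{k+\lfloor k/2\rfloor}}{k!}.$$
By Lemma 2 and $k!\ge(k/2.72)^k$, there are at most $2n+4\cdot22^k\,n^{\lfloor k/2\rfloor}(n/k)^k$ attainable clusters. The theorem follows because $n\le n^{\lfloor k/2\rfloor}(n/k)^k$. □

Since $h\ge n/3$ and $s\ge n/(12k)$, the two theorems match.

**Corollary:** For $1\le k\le n/(6\log_2n)$, the maximum number $N(n,k)$ of attainable clusters satisfies
$$21^{-k}\le\frac{N(n,k)}{n^{\lfloor k/2\rfloor}(n/k)^k}\le5\cdot22^k .\qquad\square$$

## 3 Weightings *versus* Linear Representations

Fix a starting point in $D$, and an order on $E$ that is used to break all ties.

**Definition 2:** The *linear representation* for $\sigma$ is the order in which Prim's algorithm selects the points. The *merge sequence* $(e_1,\dots,e_{n-1})$ lists the edges selected by Kruskal's algorithm: $e_j$ is the shortest edge joining two components of $\{e_1,\dots,e_{j-1}\}$. The *dendrogram* is the family of all components formed along the way. □

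The merge sequence determines the dendrogram. It also determines the linear representation, because each edge chosen by Prim's algorithm is the first edge of the merge sequence that leaves the current set of points.

**Theorem 3:** If $2\le k\le n/(6\log_2n)$, some data set with $n$ points and $k$ integer base distances has at least
$$(hs^2)^{k-1}\ge\left(\frac{n^3}{432k^2}\right)^{k-1}$$
dendrograms, and at least that many linear representations from one starting point.

**Proof:** Take $k-1$ disjoint gadgets. An edge of gadget $g$ with label $t$ has $-t$ in coordinate $g$ and $t^2$ in coordinate $k$. An edge between hubs has $-T^2$ in coordinate $k$. All other entries are zero.

Set $\sigma_k=1$. For each gadget $g$, independently choose $j\in[h]$ and $\theta\in\{\frac12,\frac32,\dots,s^2-\frac12\}$. Set $\sigma_g=2y$, where $y=\tau_j+\theta/2<T$. An edge from a hub to this gadget has length $(t-y)^2-y^2$, where we take $t=0$ if the edge has no label.

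The edges between hubs are the shortest, and edges between non-hubs have length zero. So Prim's algorithm, started at $o_1$, selects the hubs first. It then selects the points at negative distance from the hubs, in increasing order of that distance, and then all other points. Kruskal's algorithm first joins the hubs and then attaches the points at negative distance one at a time, in the same order. This order can therefore be read from the dendrogram as well.

On the edges from $o_j$ to $Z_j$, to $p_a$ and to $q_b$, the values of $|t-y|$ are respectively
$$\theta/2,\qquad s^2+a+\theta/2,\qquad s^2+bs-\theta/2 .$$
The first value is the smallest. All three are below $3s^2<y$, so these edges have negative length. Every other edge from a hub to this gadget has $|t-y|>7s^2$.

It follows that $Z_j$ is exactly the part of $Z$ selected before $p_1$, which determines $j$. Also, $p_a$ precedes $q_b$ exactly when $\theta<bs-a$. Since $bs-a$ takes every integer value from $0$ to $s^2-1$, this determines $\theta$. Different choices thus give different linear representations and different dendrograms. □

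**Theorem 4:** For $k\ge2$, every data set with $n$ points and $k$ base distances has at most $\binom{mn+k-1}{k-1}$ merge sequences. The same bound holds for linear representations and dendrograms.

**Proof:** Put $d=k-1$, normalize $\sigma_k=1$, and write $x=(\sigma_1,\dots,\sigma_d)$. Each length is now an affine function $w_e(x)$. Choose one point for each merge sequence that occurs. Add tiny constants to the $w_e$, increasing in the tie-breaking order. Each chosen point then has distinct lengths and keeps its sequence. Introduce walls $x_i\ge\beta_i$, with $\beta_i$ near 0, which all chosen points satisfy strictly.

Let $S=(e_1,\dots,e_{n-1})$ be one of these sequences. Write $\pi_S(e_j)$ for the component partition of $\{e_1,\dots,e_{j-1}\}$. Give each edge other than $e_1$ a *parent*. The parent of $e_{j+1}$ is $e_j$. The parent of an edge $f$ outside $S$ is the first $e_j$ such that $\{e_1,\dots,e_j\}$ connects the ends of $f$.

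Let $R_S$ be the polyhedron defined by the walls and by the inequalities $w_f\ge w_e$, where $e$ is the parent of $f$. The point chosen for $S$ satisfies all of them strictly. We have three facts.

(a) If $e$ is the parent of $f$, then $f$ joins different classes of $\pi_S(e)$. This is immediate from the definition.

(b) If $f$ joins different classes of $\pi_S(e_j)$, then $w_f\ge w_{e_j}$ throughout $R_S$. Indeed, either $f$ or its parent is some $e_i$ with $i\ge j$.

(c) Wherever all the defining inequalities are strict, the merge sequence is $S$. Indeed, the inequality in (b) is then strict for $f\ne e_j$.

The parent relation is a tree on $E$. Hence the constant terms of the inequalities defining $R_S$ are independent linear forms in the $\beta_i$ and the constant terms of the $w_e$. As in Section 2, we can perturb these constants so that, for every $S$, the inequalities tight at any one point have independent gradients.

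Choose a generic vector $c$ with positive entries. Each $R_S$ is non-empty and lies in the orthant defined by the walls, so $c\cdot x$ has a unique minimizer $x_S$ on $R_S$, which is a vertex. Let $K_S$ be the cone defined by the $d$ inequalities tight at $x_S$. It agrees with $R_S$ near $x_S$, so $x_S$ is also the unique minimizer on $K_S$. We claim that
$$R_{S'}\subseteq K_S\ \text{ and }\ c\cdot x_{S'}\le c\cdot x_S\quad\Longrightarrow\quad S'=S.\tag{2}$$

The hypotheses force $x_{S'}=x_S$. Move slightly from $x_S$ towards the point chosen for $S'$. The new point satisfies the inequalities of $S'$ strictly, so it is interior to $R_{S'}$ and hence to $K_S$. Being close to $x_S$, it satisfies all the inequalities of $S$ strictly. Now (c) gives $S'=S$, proving (2).

Take $mn$ variables $z_{e,u}$, with $e\in E$ and $u\in D$. Define
$$F_S(z)=\prod(z_{e,u}-z_{e,v}),$$
with one factor for each inequality $w_{uv}\ge w_e$ defining $K_S$. Define a point $\zeta_S$ by letting $(z_{e,u})_{u\in D}$ encode $\pi_S(e)$ if $e$ is in $S$, and be zero otherwise. By (a), $F_S(\zeta_S)\ne0$.

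Suppose that $F_S(\zeta_{S'})\ne0$. For each inequality $w_f\ge w_e$ of $K_S$, the edge $e$ then belongs to $S'$, and $f$ joins different classes of $\pi_{S'}(e)$. By (b), the inequality holds on $R_{S'}$. The walls hold there too, so $R_{S'}\subseteq K_S$. By (2), either $S'=S$ or $c\cdot x_{S'}>c\cdot x_S$.

The triangular criterion shows that the $F_S$ are independent. They have degree at most $d$ in $mn$ variables, so there are at most $\binom{mn+d}{d}$ of them. □

For fixed $k\ge2$, Theorems 3 and 4 give the order $\Theta(n^{3k-3})$.

## 4 Applications

We now let $D$ be a set of DNA fragments of equal length, compared by weighted mismatch counts.

**One weight per block of positions:** Divide the positions into $k$ blocks, and let the $i$th base distance count the mismatches in block $i$.

**Theorem 5:** The lower bounds of Theorems 1 and 3 are attained in this model by fragments over $\{\mathtt A,\mathtt C\}$ whose length is polynomial in $n$.

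**Proof:** For an edge $e$, consider the partition of $D$ whose only non-singleton class is $e$, and number its $n-1$ classes. An *$e$-segment* consists of $n-1$ positions. In it, each fragment has $\mathtt C$ at the position numbered by its class and $\mathtt A$ elsewhere. The segment contributes no mismatches to the pair $e$ and two to every other pair.

Both constructions use integers $\delta_{e,i}$ of absolute value at most $T^2$. Form block $i$ from $T^2+1-\delta_{e,i}$ copies of the $e$-segment, for every $e$. The number of mismatches of $e$ in this block is
$$2\sum_{f\ne e}(T^2+1-\delta_{f,i})=\kappa_i+2\delta_{e,i},$$
where $\kappa_i$ does not depend on $e$. Every weighting therefore orders the edges as it did before. Since $T=O(n^3)$, the length is polynomial. □

**One weight per position:** Now let the fragments have length $k$, so that $\delta_e\in\{0,1\}^k$. Here the exponents are smaller. The upper bounds apply the lattice-counting idea of Carstensen [17], developed for several parameters in [5].

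**Theorem 6:** Suppose $k=n^{o(1)}$ and $k/\log n\to\infty$. Among sets of $n$ DNA $k$-mers, the maximum number of attainable clusters is $n^{(1+o(1))k}$, and the maximum number of linear representations is $n^{(2+o(1))k}$.

**Proof:** *Upper bound for clusters.* Use the notation of Section 2. At a point $x$ with no tight constraint, let $A_x$ be a forest minimizing $\sum_{e\in A}\varphi_e(x)$. Every minimizing forest has component partition $\pi(x)$.

If $A_x$ and $A_y$ have the same sum of vectors $\delta_e$, their costs differ by a constant. Each is optimal somewhere, so this constant is zero and $\pi(x)=\pi(y)$. The sums lie in $\{0,\dots,n-1\}^k$. Thus $\Pi\le n^k$, and Lemma 2 gives at most $2n+2n^k$ attainable clusters.

*Upper bound for linear representations.* Use the perturbed lengths from the proof of Theorem 4. When lengths are distinct, the first $i$ edges of the merge sequence form the unique lightest forest with $i$ edges. Summing over $i$, the merge sequence uniquely minimizes $\sum_j(n-j)w_{e_j}(x)$ among ordered spanning trees.

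The gradient of this sum lies in $\{0,\dots,m\}^{k-1}$. Two sequences with the same gradient cannot each be a unique minimizer somewhere. So there are at most $(m+1)^{k-1}$ merge sequences.

*Lower bounds.* Let $\ell=\lceil16\ln n\rceil$. By Hoeffding's inequality, two random words of length $\ell$ over four symbols agree in at least $\ell/2$ places with probability at most $\exp(-\ell/8)\le n^{-2}$. So there are $n-1$ words that pairwise differ in more than $\ell/2$ places. Replace the four symbols by $\mathtt{CAAA},\mathtt{ACAA},\mathtt{AACA},\mathtt{AAAC}$. The resulting *tags* have $\ell$ mismatches with the all-$\mathtt A$ word and at least $\ell+1$ with one another.

Divide the $k$ positions into three parts:

- $4\ell$ tag positions, each of weight $W=2n^2$;
- $\lceil2\log_2n\rceil$ positions of weights $1,2,4,\dots$, which store a *value* in binary, with $\mathtt C$ as the digit 1;
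- the remaining $g=k-O(\log n)$ positions, with weights $\theta_1,\dots,\theta_g$.

Put $\nu=\lfloor n/k\rfloor$. One fragment $o$ is all $\mathtt A$, and every other fragment has its own tag. For $i\in[g]$ and $a\in[\nu]$, fragment $p_{i,a}$ has value $a$ and a $\mathtt C$ at the position of weight $\theta_i$. For $b\in[\nu]$, fragment $q_b$ has value $b\nu$. All unspecified letters, including those of any leftover fragments, are $\mathtt A$.

Choose each $\theta_i$ from $\{\frac12,\frac32,\dots,\nu^2-\frac12\}$. The distances from $o$ to $p_{i,a}$ and $q_b$ are $W\ell+a+\theta_i$ and $W\ell+b\nu$. Every edge at $o$ is shorter than $W(\ell+1)$, and no other edge is. So Prim's algorithm, started at $o$, selects $p_{i,a}$ before $q_b$ exactly when $\theta_i<b\nu-a$. This gives $\nu^{2g}$ linear representations.

If all $\theta_i<\nu$, the component of $o$ at threshold $W\ell+\nu+1$ contains exactly $\nu+\frac12-\theta_i$ of the fragments $p_{i,1},\dots,p_{i,\nu}$. This gives $\nu^g$ clusters. Finally, $\nu=n^{1-o(1)}$ and $g=(1-o(1))k$. □

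## 5 Discussion

The clusters for one weighting are nested or disjoint, so there are fewer than $2n$ of them. For fixed $k$, Theorem 1 therefore shows that a procedure which reweights and reruns the method of [1] may need $\Omega(n^{\lfloor3k/2\rfloor-1})$ runs to see every attainable cluster, however it chooses the weights. Replacing Prim's order by other orderings helps little. A string has at most $n^2$ substrings, so $\Omega(n^{\lfloor3k/2\rfloor-2})$ strings may be needed. In particular, a single string can fail to hold all attainable clusters as soon as there are two weights.

These are worst-case statements. Our fragments are constructed freely, and we prove no lower bound for overlapping windows of natural or random sequences. The procedure of [1] also updates its substitution costs. Our upper bounds cover this if each position is given ten base distances, one for each unordered pair of letters, but we do not claim that they are tight in that setting.

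One gap remains when $k$ grows with $n$. In the range $2\le k\le n/(6\log_2n)$, the maximum number of clusters is determined up to a factor $2^{O(k)}$. The maximum number of linear representations is only placed between $(c_1n^3/k^2)^{k-1}$ and $(c_2n^3/k)^{k-1}$, for absolute constants $c_1,c_2>0$.
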